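# Generic Partial Calmness and Exact Optimality Conditions for Bilevel Semi-Infinite Programs without Isolated Indices

Claude

*Autonomous unpublished manuscript*

We study nonconvex bilevel programs with continuously differentiable data whose lower-level constraints are indexed by a compact metric space $T$. The leader's variable ranges over a polytope. The lower-level feasible sets are nonempty, bounded and satisfy the extended Mangasarian-Fromovitz condition. We prove that if $T$ has no isolated point, then for generic data, in the sense of Baire, three properties of a local solution are equivalent: it is partially calm; it satisfies the KKT conditions of the value function reformulation; the follower's objective has a nonzero gradient there with respect to the follower's variable. This holds in all dimensions, for constraints that are continuous, or little Hölder of exponent less than one, in the index. When $T$ is a closed manifold, it also holds for constraints that are jointly of little Hölder class $C^{1,\beta}$, $\beta<1$. If the follower has at least two variables, these hypotheses are sharp: an isolated index, the Lipschitz class and the class $C^2$ each yield an open set of problems without KKT points.

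**Keywords:** Bilevel programming, semi-infinite programming, partial calmness, value function, optimality conditions, genericity.

**2020 Mathematics Subject Classification:** 90C34, 90C46, 90C31, 90C26.

## 1. Introduction

This paper concerns the bilevel semi-infinite program

$$\min_{x,y}\ F(x,y)\quad\text{s.t. } x\in X,\ y\in S(x), \tag{1}$$

where $S(x)$ is the set of global solutions of the lower-level problem

$$\min_{y\in Y}\ f(x,y)\quad\text{s.t. } g_t(x,y)\le 0\ \ \forall t\in T. \tag{2}$$

Here $X\subset\mathbb R^n$ is a polytope, $Y\subset\mathbb R^m$ is a ball containing the feasible sets in its interior, and $T$ is a compact metric space. No convexity is required of the functions.

The classical route to optimality conditions for (1) is due to Ye and Zhu [18]. One writes $y\in S(x)$ as $f(x,y)\le V(x)$, where $V$ is the value function of (2), and assumes that this inequality can be penalized exactly. The assumption is called *partial calmness*. Dinh, Mordukhovich and Nghia [4] followed this route for convex problems with infinitely many constraints, and Jennane, Kalmoun and Lafhim [11] for nonconvex ones. All the bilevel optimality conditions in [11] assume partial calmness, so their scope depends on how often it holds.

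For finitely many constraints the known answers are discouraging. Partial calmness holds for fully linear lower levels [18], but it is restrictive for convex ones [9], and it can fail when the lower level is linear only in $y$ [16]. This has motivated other approaches, such as the combined program [19] and the directional approach [1]. For $n=1$, Jongen and Shikhman [13] described the generic feasible set, and Ke, Yao, Ye and Zhang [14] proved that a partial calmness condition for the combined program is generic. In single-level linear semi-infinite optimization, strong uniqueness is generic among solvable problems with continuous data [8]. Such a result concerns one fixed $x$. It does not settle the bilevel question, because lower-level degeneracies need not be removable for all $x$ at once (see [12]), and the leader may select a degenerate $x$.

We show that a lower level without isolated indices behaves very differently from a finite one. We work with data of class $C^k$ in $(x,y)$, $1\le k<\infty$, and with nonempty lower-level feasible sets that satisfy the extended Mangasarian-Fromovitz condition. Suppose that $T$ has no isolated point, and that $g_t$ is continuous in $t$, or little Hölder of exponent $\alpha<1$. Then, for a residual set of data and at every local solution,

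$$\text{partial calmness}\iff\text{KKT conditions}\iff\nabla_yf\ne0$$

(Theorem 6.2). The KKT conditions are those of [11], with finitely supported multipliers. On a closed manifold $T$, the same holds for constraints of little Hölder class $C^{1,\beta}$ in $(x,y,t)$, $\beta<1$. Among the problems for which $\nabla_yf$ vanishes at no lower-level solution, the value function penalty is globally exact on an open dense set (Theorem 6.3). For $m\ge2$, the conclusions fail on an open set if $T$ has an isolated point, if $\alpha=1$, or if $\beta=1$ (Theorem 6.4). To our knowledge, genericity of the original Ye-Zhu condition has not previously been established for nonlinear bilevel programs in arbitrary dimensions.

The main step is a statement about finite programs (Theorem 5.3). Near a solution with $\nabla_yf\neq0$, partial calmness can be created, in a way that survives perturbation, by replacing each constraint with $2(m+1)$ copies and making an arbitrarily $C^\infty$-small change of the data. An index set without isolated points has room for these copies.

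Section 2 fixes the setting, and Section 3 treats the value function reformulation. Section 4 proves a stable error bound. Section 5 contains the splitting theorem for finite programs. Section 6 gives the generic optimality conditions, their sharpness and an example.

## 2. Preliminaries

Let $n,m\ge1$. Let $X$ be a compact convex polytope with nonempty interior, $Y$ the closed unit ball, and $Z=X\times Y$. We write $u=(x,y)$. The normal cone to $X$ at $x$ is $N(x;X)$, and $L(x)$ is the linear space parallel to the smallest face of $X$ containing $x$.

A *problem* is a triple $P=(F,f,g)$ with $F,f\in C^1(Z)$ and $g\in C(T;C^1(Z))$. Unless another topology is named, convergence of problems refers to the norms of these spaces. We put

$$\Phi(u)=\max_{t\in T}g_t(u),\quad G(x)=\{y\in Y:\Phi(x,y)\le0\},\quad T(u)=\{t\in T:g_t(u)=0\}.$$

Objects attached to a problem $P'$ or $P_\nu$ carry the same prime or subscript.

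**Definition 2.1.** The problem $P$ is *admissible* if

- **(A1)** $\emptyset\ne G(x)\subset\operatorname{int}Y$ for all $x\in X$;
- **(A2)** for every $u\in\operatorname{gph}G$ there is $\xi\in\mathbb R^m$ with $\langle\nabla_yg_t(u),\xi\rangle<0$ for all $t\in T(u)$.

Condition (A2) is the extended Mangasarian-Fromovitz condition. It implies that every $y\in G(x)$ is a limit of points $y'$ with $\Phi(x,y')<0$. By compactness, admissibility is an open property. All problems below are admissible.

For $u\in\operatorname{gph}G$, let $A(u)$ be the convex cone generated by $\{\nabla g_t(u):t\in T(u)\}$, with $A(u)=\{0\}$ if $T(u)=\emptyset$. Set

$$\Lambda(u)=\{p\in\mathbb R^n:(p,0)\in\nabla f(u)+A(u)\}.$$

By the Kuhn-Tucker theorem for semi-infinite programs [2, Section 5.4], $\Lambda(u)\neq\emptyset$ whenever $y$ is a local solution of (2). For a closed set $D\subset Y$, let

$$V^D(x)=\inf\{f(x,y):y\in G(x)\cap D\},$$

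and let $S^D(x)$ be the set of minimizers. Thus $V=V^Y$ and $S=S^Y$.

The next two lemmas are standard; see [7] and [2, Chapter 4].

**Lemma 2.2.** *Let $P_\nu\to P$.*

(i) *Let $u_\nu\in\operatorname{gph}G_\nu$ and $u_\nu\to u$. If vectors $w_\nu\in A_\nu(u_\nu)$ have bounded $y$-components, then the sums of the coefficients representing them are bounded, and their cluster points lie in $A(u)$. In particular, every sequence $p_\nu\in\Lambda_\nu(u_\nu)$ is bounded and has its cluster points in $\Lambda(u)$.*

(ii) *If $x_\nu\to x$ and $S^D(x)$ meets $\operatorname{int}D$, then $V^D_\nu(x_\nu)\to V^D(x)$, and cluster points of sequences $y_\nu\in S^D_\nu(x_\nu)$ lie in $S^D(x)$. This always applies to $D=Y$.*

**Proof.** Cluster points of indices $t_\nu\in T_\nu(u_\nu)$ belong to $T(u)$. So, with $\xi$ from (A2), there is $\kappa>0$ such that $\langle\nabla_yg_{\nu,t}(u_\nu),\xi\rangle\le-\kappa$ for $t\in T_\nu(u_\nu)$ and large $\nu$. This bounds the sums of coefficients, and Carathéodory's theorem allows passage to the limit.

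For (ii), approximate a point of $S^D(x)\cap\operatorname{int}D$ by strictly feasible points of $D$. Each of them belongs to $G_\nu(x_\nu)$ for large $\nu$, so $\limsup V^D_\nu(x_\nu)\le V^D(x)$. The rest follows by compactness. □

**Lemma 2.3.** *Let $x_s=x+sd\in X$ for $0\le s\le s_0$. Suppose that for each such $s$ there is $y_s\in S^D(x_s)\cap\operatorname{int}D$ with $a\le\langle p,d\rangle\le b$ for all $p\in\Lambda(x_s,y_s)$. Then*

$$as_0\le V^D(x_{s_0})-V^D(x)\le bs_0.$$

**Proof.** Fix $s<s_0$ and put $u=(x_s,y_s)$. If $\langle\nabla g_t(u),(d,e)\rangle<0$ for all $t\in T(u)$, then $u+\tau(d,e)\in\operatorname{gph}G$ for small $\tau>0$. Hence the upper right Dini derivative of $s\mapsto V^D(x_s)$ is at most the infimum of $\langle\nabla f(u),(d,e)\rangle$ over such $e$.

This linear semi-infinite program has a compact set of coefficients and, by (A2), a Slater point. By duality [2, Section 5.4], its value is $\max_{p\in\Lambda(u)}\langle p,d\rangle\le b$. Since $s\mapsto V^D(x_s)$ is continuous, the upper estimate follows. Reversing the segment gives the lower one. □

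Consequently $V'$ is Lipschitz on $X$, with a constant that is uniform for $P'$ near $P$.

We shall use two scales of spaces of constraints. Fix an integer $k\ge1$.

- For $0\le\alpha\le1$, let $\mathcal H^\alpha$ be the completion of the space of Lipschitz maps $T\to C^k(Z)$ in the norm
$$\max_t\|g_t\|_{C^k}+\sup_{s\ne t}\frac{\|g_t-g_s\|_{C^k}}{d_T(s,t)^\alpha}.$$
Thus $\mathcal H^0=C(T;C^k(Z))$ is the usual space of continuous semi-infinite programming, and $\mathcal H^1$ is the space of Lipschitz maps.
- Let $T$ be a closed manifold, that is, a compact smooth manifold of positive dimension without boundary. For $0\le\beta\le1$, let $\mathcal D^\beta$ be the closure of $C^\infty(Z\times T)$ in $C^{1,\beta}(Z\times T)$. Thus $\mathcal D^0=C^1(Z\times T)$ and $\mathcal D^1=C^2(Z\times T)$.

If $\mathcal G$ is one of these spaces, $\mathcal P(\mathcal G)$ denotes the set of admissible problems in $C^k(Z)\times C^k(Z)\times\mathcal G$. It is open in a Banach space, so its residual subsets are dense.

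## 3. The problem and its reformulation

Problem (1) amounts to minimizing $F$ on $\operatorname{gph}G$ subject to $f(u)-V(x)\le0$. Local and global solutions of (1) are understood in the variables $(x,y)$. Global solutions exist because $\operatorname{gph}S$ is nonempty and compact. We denote the optimal value by $\operatorname{val}(P)$.

Since $V$ is continuous, the definition of partial calmness in [18] and [11, Definition 3.1] is equivalent to the following one.

**Definition 3.1.** A local solution $\bar u$ of (1) is *partially calm* if, for some $\rho>0$, it is a local minimizer of $F+\rho(f-V)$ on $\operatorname{gph}G$.

Let $\overline\Lambda(x)=\operatorname{co}\bigcup_{y\in S(x)}\Lambda(x,y)$. This set is nonempty and compact by Lemma 2.2.

**Definition 3.2.** A point $\bar u\in\operatorname{gph}S$ is a *KKT point* if, for some $\rho>0$,

$$0\in\nabla F(\bar u)+\rho\big(\nabla f(\bar u)-\overline\Lambda(\bar x)\times\{0\}\big)+A(\bar u)+N(\bar x;X)\times\{0\}. \tag{3}$$

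Explicitly, (3) asks for points $y_s\in S(\bar x)$, vectors $p_s\in\mathbb R^n$, weights $\sigma_s\ge0$ with sum one ($s=1,\dots,n+1$), and finitely supported multipliers $\upsilon,\gamma^s\ge0$ such that

$$\begin{gathered}
0\in\nabla F(\bar u)+\rho\Big(\nabla f(\bar u)-\sum_s\sigma_s(p_s,0)\Big)+\sum_t\upsilon_t\nabla g_t(\bar u)+N(\bar x;X)\times\{0\},\\
(p_s,0)=\nabla f(\bar x,y_s)+\sum_t\gamma_t^s\nabla g_t(\bar x,y_s),\qquad \upsilon_tg_t(\bar u)=\gamma^s_tg_t(\bar x,y_s)=0 .
\end{gathered}$$

For $\bar x\in\operatorname{int}X$ this is the differentiable form of the system in [11, Theorem 6.1], with the $s$-th lower-level conditions evaluated at $(\bar x,y_s)$. If (3) holds for some $\rho$, it holds for every larger one, because $0\in\nabla f(\bar u)-\Lambda(\bar u)\times\{0\}+A(\bar u)$.

The following implication is known in essence from [18, 11]. We include a proof for our setting.

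**Proposition 3.3.** *Every partially calm local solution is a KKT point.*

**Proof.** Let $d$ be a feasible direction of $X$ at $\bar x$, and let $\langle\nabla g_t(\bar u),(d,e)\rangle<0$ for all $t\in T(\bar u)$. Then $\bar u+s(d,e)\in\operatorname{gph}G$ for small $s>0$. Lemmas 2.2 and 2.3 give

$$V(\bar x+sd)\ge V(\bar x)+s\min_{p\in\overline\Lambda(\bar x)}\langle p,d\rangle-o(s).$$

Partial calmness therefore implies

$$\max_{p\in\overline\Lambda(\bar x)}\big\langle\nabla F(\bar u)+\rho(\nabla f(\bar u)-(p,0)),(d,e)\big\rangle\ge0 .$$

By (A2), this extends to all $(d,e)$ in the polar of the cone $A(\bar u)+N(\bar x;X)\times\{0\}$. That cone is closed by Lemma 2.2(i), so the separation theorem yields (3). □

## 4. An error bound at rigid points

We need a sufficient condition for partial calmness that persists when the data are perturbed.

**Definition 4.1.** A point $\bar u\in\operatorname{gph}S$ is *rigid* if

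- **(R1)** $-\nabla_yf(\bar u)$ is not a nonnegative combination of fewer than $m$ of the vectors $\nabla_yg_t(\bar u)$, $t\in T(\bar u)$;
- **(R2)** there is $d\in L(\bar x)$ with $\langle p,d\rangle<\langle p',d\rangle$ whenever $p\in\Lambda(\bar u)$, $p'\in\Lambda(\bar x,y)$ and $y\in S(\bar x)\setminus\{\bar y\}$.

The empty combination is included in (R1), so $\nabla_yf(\bar u)\ne0$ at a rigid point. Condition (R1) goes back to Nürnberger [17]; see [3] for its role in the stability of convex semi-infinite programs. Condition (R2) says that the leader can break ties in favor of $\bar y$ at a linear rate. For constraints independent of $x$, such a condition appears in [1].

**Proposition 4.2.** *Let $\bar u$ be rigid for $P$. There are $c>0$ and a neighborhood $U$ of $\bar u$ such that, for all $P'$ near $P$:*

(i) *every point of $U\cap\operatorname{gph}S'$ is rigid for $P'$;*

(ii) $\operatorname{dist}(u,\operatorname{gph}S')\le c\,(f'(u)-V'(x))$ *for all $u\in U\cap\operatorname{gph}G'$.*

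*Moreover,* $\operatorname{dist}(\bar u,\operatorname{gph}S')\to0$ *as $P'\to P$.*

**Proof.** By Lemma 2.2(i), condition (R1) persists at points of $\operatorname{gph}G'$ near $\bar u$ when $P'$ is near $P$. We first show that, for some $c_1$,

$$|\tilde y-y|\le c_1\big(|\tilde x-x|+[f'(\tilde u)-f'(u)]_+\big) \tag{4}$$

whenever $P'$ is near $P$, the points $u,\tilde u\in\operatorname{gph}G'$ are near $\bar u$, and $\Lambda'(u)\neq\emptyset$.

Otherwise there are $P_\nu\to P$ and $u_\nu,\tilde u_\nu\to\bar u$ violating (4) with $c_1=\nu$. Along a subsequence, $(\tilde u_\nu-u_\nu)/|\tilde y_\nu-y_\nu|\to(0,e)$ with $|e|=1$ and $\langle\nabla_yf(\bar u),e\rangle\le0$. Write $-\nabla_yf_\nu(u_\nu)$ as a nonnegative combination of $m$ active gradients. The corresponding constraints vanish at $u_\nu$ and are nonpositive at $\tilde u_\nu$. In the limit,

$$-\nabla_yf(\bar u)=\sum_{i=1}^m\lambda_i\nabla_yg_{t_i}(\bar u),\qquad t_i\in T(\bar u),\qquad\langle\nabla_yg_{t_i}(\bar u),e\rangle\le0 .$$

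By (R1) and Carathéodory's theorem, all $\lambda_i$ are positive and the $m$ gradients are linearly independent. Taking the scalar product with $e$ shows that $e$ is orthogonal to each of them. Thus $e=0$, a contradiction.

If $S(\bar x)=\{\bar y\}$, then $S'(x)$ is close to $\bar y$ for $(x,P')$ near $(\bar x,P)$. By (4), $S'(x)$ is a singleton, and (i) and (ii) follow.

Suppose now that $S(\bar x)\ne\{\bar y\}$. By (4), $\bar y$ is isolated in $S(\bar x)$. Choose $r>0$ so that the ball of radius $2r$ about $\bar y$ lies in $Y$ and contains no other point of $S(\bar x)$. Put

$$D_0=\{y:|y-\bar y|\le r\},\qquad D_1=\{y\in Y:|y-\bar y|\ge r\},$$

and let $V_j'$ be the value function of $P'$ on $D_j$. Then $V'=\min\{V_0',V_1'\}$. By Lemma 2.2, (4) and (R2), there are $a<b$ such that the following holds for $(x,P')$ near $(\bar x,P)$.

- The minimizer $y'(x)$ on $D_0$ is unique and close to $\bar y$, and $\langle p,d\rangle<a$ on $\Lambda'(x,y'(x))$.
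- Every minimizer $y$ on $D_1$ lies in $\operatorname{int}D_1$, and $\langle p,d\rangle>b$ on $\Lambda'(x,y)$.

Since $L(x)\supset L(\bar x)$ for $x$ near $\bar x$, this proves (i).

Let $u\in\operatorname{gph}G'$ be near $\bar u$. The number $\gamma=f'(u)-V'(x)$ is small, and $V_0'(x)-V_1'(x)\le\gamma$. Put $s=\gamma/(b-a)$ and $x_s=x+sd$. Then $x_s\in X$, because $X$ is a polytope and $d\in L(\bar x)$. Lemma 2.3 gives

$$V_0'(x_s)-V_1'(x_s)\le\gamma-(b-a)s=0 .$$

Hence $u_s=(x_s,y'(x_s))\in\operatorname{gph}S'$. Also $f'(u)-f'(u_s)=\gamma+V'(x)-V'(x_s)=O(\gamma)$, uniformly in $P'$. Applying (4) to $u_s$ and $u$ gives $|u-u_s|=O(\gamma)$, which is (ii).

For the last assertion, apply (ii) to a strictly feasible point $(\bar x,y)$ of $P$, let $P'\to P$, and then let $y\to\bar y$. □

**Corollary 4.3.** *Every rigid local solution is partially calm.*

**Proof.** Let $\ell$ be a Lipschitz constant of $F$. For $u\in\operatorname{gph}G$ near $\bar u$, a nearest point of $\operatorname{gph}S$ is also near $\bar u$. Hence $F(\bar u)\le F(u)+\ell c\,(f(u)-V(x))$. □

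## 5. Splitting finitely many constraints

For a closed ball $B\subset\mathbb R^{n+m}$, let $M_B(P)$ be the set of minimizers of $F$ on $B\cap\operatorname{gph}S$. Points of $M_B(P)\cap\operatorname{int}B$ are local solutions. Conversely, every local solution belongs to $M_B(P)\cap\operatorname{int}B$ for some ball with rational center and radius.

**Lemma 5.1.** *Let $\bar u\in M_B(P)\cap\operatorname{int}B$, and let $W$ be an open neighborhood of $\bar u$. There are arbitrarily small $\kappa,\tau>0$ such that $\emptyset\neq M_B(P')\subset W$ for all $P'$ near*

$$\widetilde P=\big(F+\kappa|u-\bar u|^2,\ f+\tau|y-\bar y|^2,\ g\big).$$

**Proof.** Fix $\kappa>0$. Then $\bar u$ is the only point of $B\cap\operatorname{gph}S$ where $\widetilde F\le F(\bar u)$. By Lemma 2.2(ii), for small $\tau$ the set

$$\{u\in B\cap\operatorname{gph}\widetilde S:\widetilde F(u)\le F(\bar u)\} \tag{5}$$

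is contained in $W$. Let $P_\nu\to\widetilde P$. Since $\widetilde S(\bar x)=\{\bar y\}$, any $y_\nu\in S_\nu(\bar x)$ converge to $\bar y$. Thus $M_B(P_\nu)\ne\emptyset$ for large $\nu$, and cluster points of these sets belong to (5). □

A *finite problem* is a problem $(F,f,h)$ with constraints $h_1,\dots,h_N$ and all data in $C^\infty(Z)$. We give the set of finite problems with a fixed $N$ the $C^\infty$ topology. The active set at $u$ is denoted by $I(u)$, and the critical cone by

$$K(u)=\{\eta\in\mathbb R^m:\langle\nabla_yf(u),\eta\rangle\le0,\ \langle\nabla_yh_i(u),\eta\rangle\le0\ \ \forall i\in I(u)\}.$$

**Lemma 5.2.** *The finite problems with the following four properties are dense among the admissible finite problems.*

- **(G1)** *Each set $S(x)$ has at most $n+1$ points.*
- **(G2)** *If $S(x)=\{y_0,\dots,y_r\}$, in any order, there are $d\in L(x)$ and $e_0,\dots,e_r\in\mathbb R^m$ such that*
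$$\langle\nabla h_i(x,y_j),(d,e_j)\rangle=0\quad(i\in I(x,y_j),\ 0\le j\le r),$$
$$\langle\nabla f(x,y_j),(d,e_j)\rangle=\langle\nabla f(x,y_0),(d,e_0)\rangle+1\quad(1\le j\le r).$$
- **(G3)** *At each local solution $u$, either* (a) *$\langle\nabla_yF(u),\eta\rangle>0$ for some $\eta\in K(u)$, or* (b) *$\langle\nabla_yF(u),\eta\rangle<0$ for all $\eta\in K(u)\setminus\{0\}$.*
- **(G4)** *No KKT point satisfies $\nabla_yf=0$.*

**Proof.** We may start from polynomial data. Add to $f,h_1,\dots,h_N$ small polynomials in $y$ of degree at most $2n+3$, and denote their coefficient vector by $\pi$. The values and gradients of each added polynomial can be prescribed freely at any $n+2$ distinct points. Add also $\langle v,u\rangle$ to $F$. We keep the notation $F,f,h_i$ for the perturbed data.

We use parametric transversality [10, Chapter 3]. If the derivative of a smooth system with respect to its parameters is onto, then for almost every parameter the derivative with respect to the unknowns is onto at every solution. In particular, there is then no solution if the equations outnumber the unknowns.

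Fix a face of $X$, of dimension $n'$ and parallel to $L$, an integer $r\le n+1$, and index sets $I_0,\dots,I_r$. There are finitely many choices. Let $x$ range over the relative interior of the face, and let $y_0,\dots,y_r$ be distinct. Consider

$$h_i(x,y_j)=0\ \ (i\in I_j,\ 0\le j\le r),\qquad f(x,y_j)=f(x,y_0)\ \ (1\le j\le r), \tag{6}$$

$$\nabla_yf(x,y_j)+\sum_{i\in I_j}\lambda_{ji}\nabla_yh_i(x,y_j)=0. \tag{7}$$

The derivative in $\pi$ of (6), together with (7) for $0\le j\le r$, is onto. Transversality for (6) alone gives (G2) for solution sets with at most $n+2$ points. For $r=n+1$, the system (6), (7) in the unknowns $x,y_j,\lambda_{ji}$ has $r-n'>0$ more equations than unknowns. This gives (G1).

Next let $u=(x,y_0)$ be a KKT point with $\nabla_yf(u)=0$, and write $S(x)=\{y_0,\dots,y_r\}$ and $I_j=I(x,y_j)$. By (A2), $\Lambda(u)=\{\nabla_xf(u)\}$. Hence there are multipliers for which (6) holds, (7) holds for $j\ge1$, $\nabla_yf(u)=0$, and the projection onto $L\times\mathbb R^m$ of

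$$\nabla F(u)+\sum_{i\in I_0}\upsilon_i\nabla h_i(u)+\sum_{j=1}^r\mu_j\Big(\nabla_xf(u)-\nabla_xf(x,y_j)-\sum_{i\in I_j}\lambda_{ji}\nabla_xh_i(x,y_j),\ 0\Big)$$

vanishes. This system has $n'+(r+1)m+\sum_j|I_j|+r$ unknowns and $m$ more equations. Its derivative in $(\pi,v)$ is onto, since $v$ enters only the last equation and $\pi$ controls the others. So (G4) holds for almost every small $(\pi,v)$.

By Fubini's theorem, we can fix a small $\pi$ such that (G1) and (G2) hold, and (G4) holds for almost every small $v$. It remains to obtain (G3) for almost every $v$. We use a dimension count of the kind found in [6], based on cell decomposition, semialgebraic choice and the fiber dimension formula [5, Chapters 4, 6 and 7].

The set $\operatorname{gph}S$ is semialgebraic and has finite fibers over $X$. It is therefore a finite union of semialgebraic $C^1$ cells $\Sigma$, each the graph of a $C^1$ map over a cell of $\mathbb R^n$. In particular, the tangent space $T_u\Sigma$ contains no vector $(0,\eta)$ with $\eta\ne0$. Each $K(u)$ is defined by at most $N+1$ inequalities, so there are finitely many semialgebraic maps $\eta_j$ whose values at $u$ generate $K(u)$. Consider the set of pairs $(u,v)$ with

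$$u\in\Sigma,\qquad\eta_j(u)\ne0,\qquad\nabla F(u)\perp T_u\Sigma+\mathbb R\,(0,\eta_j(u)).$$

It is semialgebraic, and its nonempty fibers over $u$ have dimension $n+m-\dim\Sigma-1$. Its projection to the $v$-space is therefore a null set.

Take $v$ outside these finitely many null sets. A local solution $u\in\Sigma$ satisfies $\nabla F(u)\perp T_u\Sigma$. Thus $\langle\nabla_yF(u),\eta_j(u)\rangle\ne0$ for every nonzero generator. If one of these numbers is positive, (a) holds. Otherwise (b) holds. □

Put $q=2(m+1)$, and let $h^*$ be the family obtained by repeating each $h_i$ exactly $q$ times. The next theorem is the core of the paper. Its proof penalizes the follower for responses that are too favorable to the leader, an idea familiar from the approximation of pessimistic problems [15]. Here the penalty is one-sided and is placed in the constraints.

**Theorem 5.3.** *Let $(F,f,h)$ be an admissible finite problem with a point $u_0\in M_B(F,f,h)\cap\operatorname{int}B$ such that $\nabla_yf(u_0)\ne0$. Then every $C^\infty$-neighborhood of $(F,f,h^*)$ contains an admissible finite problem $P'$ such that $M_B(P')$ is a single point, which is rigid and lies in $\operatorname{int}B$.*

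**Proof.** *Step 1: fixing the active set.* By Lemma 5.1, there are an open set $W\subset\operatorname{int}B$ and a nonempty open set $\mathcal O$ of finite problems, as close to $(F,f,h)$ as we wish, such that

$$\emptyset\ne M_B(P')\subset W\quad\text{and}\quad\nabla_yf'\ne0\text{ on }W\cap Z\qquad\text{for all }P'\in\mathcal O .$$

Among all pairs $(P_1,u_1)$ with $P_1\in\mathcal O$ and $u_1\in M_B(P_1)$, choose one with the fewest active constraints, and let $I$ be its active set. The other constraints remain inactive near $(P_1,u_1)$. Applying Lemma 5.1 again, and using minimality, we can shrink $\mathcal O$ so that

$$\text{the active set of }P'\text{ at }u\text{ equals }I\quad\text{for all }P'\in\mathcal O,\ u\in M_B(P'). \tag{8}$$

Choose a problem in $\mathcal O$ satisfying (G1)-(G3), and rename it $P=(F,f,h)$. It suffices to approximate this problem. Fix $\bar u\in M_B(P)$, and put $\bar F=F(\bar u)$ and $F_\varepsilon=F+\varepsilon|u-\bar u|^2$. We treat the two cases of (G3) separately.

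*Step 2: case* (a). Let $\eta\in K(\bar u)$ satisfy $\langle\nabla_yF(\bar u),\eta\rangle>0$. Choose a smooth $\chi\ge0$, supported in $B$ and equal to one near $\bar u$, and put

$$\omega=\chi\,(\bar F-F).$$

Then $\omega\le0$ on $\operatorname{gph}S$. Adding the constraints $h_i+\varepsilon\omega\le0$ shrinks the lower-level feasible sets but removes no solution, so it leaves $S$ unchanged. Fix a small $\varepsilon>0$. With these additional constraints and the objective $F_\varepsilon$, the set $M_B$ equals $\{\bar u\}$.

Since $\nabla_yf(\bar u)\ne0$, the vector $\tilde\eta=\eta-\theta\nabla_yf(\bar u)$ satisfies, for small $\theta>0$,

$$\langle\nabla_yf(\bar u),\tilde\eta\rangle<0,\qquad\langle\nabla_y(h_i+\varepsilon\omega)(\bar u),\tilde\eta\rangle<0\quad(i\in I). \tag{9}$$

For $\delta>0$, choose $a_0,\dots,a_m\in\mathbb R^m$ with $|a_l|<\delta$ and $0\in\operatorname{int}\operatorname{co}\{a_0,\dots,a_m\}$. Let $P_\delta$ be the problem with objectives $F_\varepsilon$ and $f_\delta=f+\delta|y-\bar y|^2$, and with the $qN$ constraints

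$$h_{i\sigma l}=h_i+\sigma\varepsilon\omega+\langle a_l,y-\bar y\rangle,\qquad 1\le i\le N,\quad\sigma\in\{0,1\},\quad0\le l\le m .$$

It is arbitrarily close to $(F,f,h^*)$, hence admissible. Since $\max_l\langle a_l,y-\bar y\rangle\ge0$, we have $G_\delta(x)\subset G(x)$. The point $\bar u$ remains feasible. Therefore $S_\delta(\bar x)=\{\bar y\}$, and (R2) holds trivially at $\bar u$.

We can choose the $a_l$ so that (R1) holds too. A violation of (R1) has the form

$$-\nabla_yf(\bar u)=\sum_{j=1}^s\lambda_j(b_j+a_{l_j}),\qquad1\le s<m,\quad\lambda_j>0,$$

where the $b_j$ belong to a finite set independent of the $a_l$. Fix the $b_j$, the $l_j$, and the vectors $a_l$ with $l\ne l_1$. The equation then expresses $a_{l_1}\in\mathbb R^m$ as a smooth function of the $s<m$ variables $\lambda_j$. So the bad choices of $(a_0,\dots,a_m)$ form a null set, whereas the permitted choices form a nonempty open set.

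It remains to show that $M_B(P_\delta)=\{\bar u\}$ for small $\delta$. Otherwise, along a sequence $\delta\to0$, there are points $u_\delta\in B\cap\operatorname{gph}S_\delta$ with $u_\delta\ne\bar u$ and $F_\varepsilon(u_\delta)\le\bar F$. By Lemma 2.2(ii), $u_\delta\to\bar u$. Moreover $F(u_\delta)<\bar F$, so $\omega(u_\delta)>0$ for small $\delta$. Hence

$$h_{i0l}(u_\delta)<h_{i1l}(u_\delta)\le0,$$

and only constraints with $\sigma=1$ and $i\in I$ can be active at $u_\delta$. By (9), for small $\delta$ the direction $\tilde\eta$ strictly decreases $f_\delta$ and all these constraints at $u_\delta$. This contradicts $u_\delta\in\operatorname{gph}S_\delta$.

*Step 3: case* (b). Replace $F$ by $F_\varepsilon$, with $\varepsilon$ small. The problem stays in $\mathcal O$, properties (G1), (G2) and (b) at $\bar u$ are unaffected, and now $M_B(P)=\{\bar u\}$.

The vectors $\nabla_yh_i(\bar u)$, $i\in I$, span $\mathbb R^m$. Indeed, a vector $\eta$ orthogonal to all of them is orthogonal to $\nabla_yf(\bar u)$. Then $\pm\eta\in K(\bar u)$, and (b) gives $\eta=0$.

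There is a closed ball $B_0\subset B$ centered at $\bar u$ such that, for points $u=(x,y)$ and $u'=(x,y')$ of $B_0\cap\operatorname{gph}G$,

$$I(u)=I,\quad f(u')\le f(u),\quad F(u')\ge F(u)\quad\Longrightarrow\quad y'=y. \tag{10}$$

If not, the quotients $(y'-y)/|y'-y|$ would have a cluster point $\eta\in K(\bar u)\setminus\{0\}$ with $\langle\nabla_yF(\bar u),\eta\rangle\ge0$, contrary to (b). By (G1), we may also assume that $B_0$ contains no point $(\bar x,y)$ with $y\in S(\bar x)\setminus\{\bar y\}$.

Choose a smooth $\chi\ge0$, supported in $B_0$ and equal to one near $\bar u$. For small $w\in(0,\infty)^I$, put

$$f_w=f-\chi\sum_{i\in I}w_ih_i,\qquad P_w=(F,f_w,h)\in\mathcal O .$$

On $\operatorname{gph}G$ we have $f_w\ge f$, with equality outside $B_0$ and at points with active set $I$. In particular, $S_w(\bar x)=S(\bar x)$.

Let $u=(x,y)\in M_B(P_w)$. Then $F(u)\le\bar F$, and $I(u)=I$ by (8). By Lemma 2.2(ii), $u\in B_0$ if $w$ is small. Take $u'=(x,y')\in\operatorname{gph}S$.

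- If $u'\in B_0$, then $F(u')\ge\bar F\ge F(u)$, and (10) gives $u=u'$.
- If $u'\notin B_0$, then $f(u)=f_w(u)\le f_w(u')=f(u')$.

In both cases $u\in\operatorname{gph}S$, and hence $u=\bar u$. Thus $M_B(P_w)=\{\bar u\}$.

The affine map $w\mapsto\nabla_yf_w(\bar u)$ is onto $\mathbb R^m$. For almost every $w$, its value avoids the finitely many subspaces spanned by fewer than $m$ of the vectors $\nabla_yh_i(\bar u)$. This gives (R1).

Finally, take $d,e_0,\dots,e_r$ from (G2), with $y_0=\bar y$. Every $p\in\Lambda_w(\bar x,y_j)$ satisfies

$$\langle p,d\rangle=\langle\nabla f_w(\bar x,y_j),(d,e_j)\rangle=\langle\nabla f(\bar x,y_j),(d,e_j)\rangle .$$

So (R2) holds, and $(F,f_w,h^*)$ is the required problem. □

## 6. Generic necessary optimality conditions

We consider the following two situations.

- **(H)** $T$ has no isolated point and $\mathcal G=\mathcal H^\alpha$ with $0\le\alpha<1$.
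- **(D)** $T$ is a closed manifold and $\mathcal G=\mathcal D^\beta$ with $0\le\beta<1$.

Call two families of constraints *equivalent* if they have the same maximum function $\Phi$ and the same set of active gradients at each zero of $\Phi$. Replacing a family by an equivalent one changes neither admissibility nor $S$, nor the rigid points and KKT points.

**Lemma 6.1.** *Assume* (H) *or* (D), *and let $\mathcal O\subset\mathcal G$ be nonempty and open. There is a finite smooth family $h=(h_1,\dots,h_N)$ such that every smooth family $(h_{jl})_{j\le N,\,l\le q}$ sufficiently $C^\infty$-close to $h^*$ is equivalent to a member of $\mathcal O$.*

**Proof.** Choose $g\in\mathcal O$, Lipschitz in $t$ in case (H) and smooth in case (D). For small $\delta>0$ we construct smooth functions $h_j$, and cutoff functions $\chi_j:\mathbb R^{n+m}\times T\to[0,1]$ with disjoint supports, such that:

(a) $\Phi<\max_jh_j$ on $Z$;

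(b) $\chi_j=1$ on a set $U_j\times T_j$, where $T_j\subset T$ is nonempty and open, and $U_j\subset\mathbb R^{n+m}$ is open and contains every $u\in Z$ with $h_j(u)=\max_ih_i(u)$;

(c) $\sum_j\chi_j(h_j-g)\to0$ in $\mathcal G$ as $\delta\to0$.

*Case* (H). Let $\ell$ be a Lipschitz constant of $t\mapsto g_t$, and let $\{t_j\}$ be a maximal $\delta$-separated subset of $T$. Choose smooth $h_j$ with

$$\|h_j-g_{t_j}-(\ell+2)\delta\|_{C^k}\le\delta .$$

If $d_T(t,t_j)\le\delta$, then $g_t\le h_j-\delta$, which gives (a). Let $\chi_j$ depend only on $t$, equal one within distance $\delta/4$ of $t_j$, vanish beyond distance $\delta/3$, and have Lipschitz constant $12/\delta$. Then (b) holds with $U_j=\mathbb R^{n+m}$. As a map from $T$ to $C^k(Z)$, the sum in (c) has supremum norm $O(\delta)$ and Lipschitz constant $O(1)$. Its norm in $\mathcal H^\alpha$ is therefore $O(\delta^{1-\alpha})$.

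*Case* (D). Fix a Riemannian metric on $T$, and use the maximum metric on $Z\times T$. Let $\{(u_j,t_j)\}$ be a maximal $\delta$-separated subset of $\{(u,t):g_t(u)=\Phi(u)\}$. On this set the derivative of $g$ in $t$ vanishes. Hence, on the box

$$R_j=\{(u,t):|u-u_j|\le4\delta,\ d_T(t,t_j)\le\delta\},$$

that derivative is $O(\delta)$, and $|g_t(u)-g_{t_j}(u)|\le C\delta^2$ for some $C>0$ independent of $\delta$. Choose a smooth $\zeta$ that equals $1$ on the unit ball and $-1$ outside the ball of radius $2$. Set

$$h_j(u)=g_{t_j}(u)+2C\delta^2\,\zeta\big((u-u_j)/\delta\big).$$

Then (a) holds, and $h_j(u)<\Phi(u)$ when $|u-u_j|>2\delta$. We take $U_j=\{u:|u-u_j|<3\delta\}$.

By separation, each box meets at most $J$ others, with $J$ independent of $\delta$. For a small $c>0$ independent of $\delta$, the ball of radius $\delta/2$ about $t_j$ contains $J+1$ points at mutual distance at least $6c\delta$. We can therefore select points $s_j$ in these balls successively, so that $d_T(s_i,s_j)\ge3c\delta$ whenever $i\ne j$ and $R_i$ meets $R_j$.

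Let $T_j$ be the open ball of radius $c\delta/2$ about $s_j$. Choose smooth $\chi_j$, equal to one on $U_j\times T_j$ and supported where $|u-u_j|\le4\delta$ and $d_T(t,s_j)\le c\delta$, with derivatives of order $i\le2$ of size $O(\delta^{-i})$. The supports are disjoint. On $R_j$, the derivatives of $h_j-g$ of order $i\le2$ are $O(\delta^{2-i})$. So the sum in (c) is $O(\delta)$ in $C^1$ and $O(1)$ in $C^2$, hence $O(\delta^{1-\beta})$ in $C^{1,\beta}$.

*Inserting the copies.* In either case, fix $\delta$ so that $g+\sum_j\chi_j(h_j-g)\in\mathcal O$. Since $T$ has no isolated point, each $T_j$ is infinite. Choose functions $\theta_{j1},\dots,\theta_{jq}:T\to[0,1]$ with disjoint supports in $T_j$, each attaining the value one. They are taken Lipschitz in case (H) and smooth in case (D). Given a family with $\|h_{jl}-h_j\|_{C^{k+1}}<\varepsilon$, define

$$H_j=h_j-\varepsilon+\sum_l\theta_{jl}\,(h_{jl}-h_j+\varepsilon),\qquad\tilde g=g+\sum_j\chi_j\,(H_j-g).$$

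For small $\varepsilon$ we have $\tilde g\in\mathcal O$.

Put $\Psi=\max_{j,l}h_{jl}$. Each value $\tilde g_t(u)$ is a convex combination of $g_t(u)$, $h_j(u)-\varepsilon$ and $h_{jl}(u)$ for one pair $(j,l)$. For small $\varepsilon$, the first two numbers are strictly below $\Psi(u)$. Thus $\tilde g_t(u)\le\Psi(u)$, with equality exactly when

$$\chi_j(u,t)=\theta_{jl}(t)=1\quad\text{and}\quad h_{jl}(u)=\Psi(u)$$

for some $(j,l)$. At such a point $\chi_j$ is maximal, so $\nabla_u\chi_j=0$ and $\nabla\tilde g_t(u)=\nabla h_{jl}(u)$. Conversely, for small $\varepsilon$, the equality $h_{jl}(u)=\Psi(u)$ forces $u\in U_j$, by (b) and compactness. A corresponding index $t$ then exists. Hence $\tilde g$ is equivalent to $(h_{jl})$. □

We can now state the main result.

**Theorem 6.2.** *Assume* (H) *or* (D). *There is a residual subset of $\mathcal P(\mathcal G)$ such that, for each problem in it and each local solution $\bar u$ of* (1), *the following are equivalent:*

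(i) $\nabla_yf(\bar u)\ne0$;

(ii) *$\bar u$ is rigid;*

(iii) *$\bar u$ is partially calm;*

(iv) *$\bar u$ is a KKT point.*

**Proof.** The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) hold for every admissible problem, by Corollary 4.3 and Proposition 3.3.

To prove (i)$\Rightarrow$(ii) generically, fix a closed ball $B$. Let $\mathcal E_B$ be the set of problems for which $M_B(P)\cap\operatorname{int}B$ contains a nonrigid point with $\nabla_yf\ne0$. We claim that

$$\mathcal E_B\text{ is nowhere dense in }\mathcal P(\mathcal G). \tag{11}$$

Consider an open set that meets $\mathcal E_B$. By Lemma 5.1, it contains a nonempty open product set $\mathcal O=\mathcal O_1\times\mathcal O_2\times\mathcal O_3$ on which $M_B$ is nonempty, lies in $\operatorname{int}B$, and consists of points with $\nabla_yf\ne0$. Choose smooth $F\in\mathcal O_1$ and $f\in\mathcal O_2$, and apply Lemma 6.1 to $\mathcal O_3$ to obtain $h$.

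Every finite problem near $(F,f,h^*)$ is equivalent to a member of $\mathcal O$. In particular, $(F,f,h)$ satisfies the hypotheses of Theorem 5.3. That theorem yields a problem $P'\in\mathcal O$ with $M_B(P')=\{u'\}$, where $u'\in\operatorname{int}B$ is rigid.

Let $P_\nu\to P'$. By Proposition 4.2, the sets $\operatorname{gph}S_\nu$ contain points converging to $u'$. Together with Lemma 2.2(ii), this shows that the sets $M_B(P_\nu)$ converge to $u'$. By Proposition 4.2(i), they consist of rigid points for large $\nu$. Thus a neighborhood of $P'$ misses $\mathcal E_B$, and (11) follows. Outside the union of the sets $\mathcal E_B$ over rational balls, (i) implies (ii) at every local solution.

For (iv)$\Rightarrow$(i), let $\rho$ be a positive integer. Let $\mathcal Z_\rho$ be the set of problems having a point $u\in\operatorname{gph}S$ that satisfies (3) with this $\rho$ and $\nabla_yf(u)=0$. By Lemma 2.2 and Carathéodory's theorem, one can pass to the limit in (3), so $\mathcal Z_\rho$ is closed. By Lemmas 6.1 and 5.2, every nonempty open set contains a problem equivalent to a finite problem satisfying (G4). Hence $\mathcal Z_\rho$ is nowhere dense. Outside $\bigcup_\rho\mathcal Z_\rho$, (iv) implies (i). □

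For global solutions we obtain an open dense set and a locally uniform penalty parameter. Let $\mathcal P^*(\mathcal G)$ consist of the problems in $\mathcal P(\mathcal G)$ with $\nabla_yf\ne0$ on $\operatorname{gph}S$. This set is open by Lemma 2.2(ii). It contains, for instance, all admissible problems in which $f$ has a positive partial derivative with respect to some coordinate of $y$.

**Theorem 6.3.** *Assume* (H) *or* (D). *For every $P$ in an open dense subset of $\mathcal P^*(\mathcal G)$, there is $\rho>0$ such that, for all $P'$ near $P$,*

$$F'(u)+\rho\,(f'(u)-V'(x))\ge\operatorname{val}(P')\qquad\forall u\in\operatorname{gph}G'. \tag{12}$$

*In particular, every global solution of $P'$ is partially calm and is a KKT point. For any larger parameter, the penalized problem and the bilevel program have the same global solutions.*

**Proof.** Apply (11) to a ball containing $Z$ in its interior. For $P$ in an open dense subset of $\mathcal P^*(\mathcal G)$, all global solutions are rigid. Suppose that the assertion fails for such a $P$. Then there are $P_\nu\to P$ and $u_\nu\in\operatorname{gph}G_\nu$ with

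$$F_\nu(u_\nu)+\nu\gamma_\nu<\operatorname{val}(P_\nu),\qquad\gamma_\nu=f_\nu(u_\nu)-V_\nu(x_\nu)\ge0 .$$

Proposition 4.2 gives $\limsup\operatorname{val}(P_\nu)\le\operatorname{val}(P)$. Hence $\gamma_\nu\to0$, and a subsequence of $u_\nu$ converges to a global solution of $P$. Apply the error bound at this rigid point. With a common Lipschitz constant $\ell$ of the $F_\nu$, it gives

$$\operatorname{val}(P_\nu)\le F_\nu(u_\nu)+\ell c\,\gamma_\nu$$

for large $\nu$, a contradiction. The remaining statements follow from (12) and Proposition 3.3. □

Inequality (12) also has a direct interpretation. If the follower accepts $\varepsilon$-optimal responses, the leader's optimal value decreases by at most $\rho\varepsilon$.

The next result shows that the restrictions in (H) and (D) cannot be removed.

**Theorem 6.4.** *Let $m\ge2$, and assume one of the following:*

(a) *$T$ has an isolated point and $\mathcal G=\mathcal H^\alpha$ with $0\le\alpha\le1$;*

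(b) *$T$ is arbitrary and $\mathcal G=\mathcal H^1$;*

(c) *$T$ is a closed manifold and $\mathcal G=\mathcal D^1$.*

*Then $\mathcal P^*(\mathcal G)$ contains a nonempty open set of problems that have no KKT point, and hence no partially calm local solution.*

**Proof.** Let $y_1,y_2$ denote the first two coordinates of $y$, and take

$$F=y_2,\qquad f=y_1,\qquad g_t=|y|^2-\tfrac14-\theta(t),$$

where $\theta\ge0$ vanishes only at one point $t_0$. In (a) and (b), let $\theta(t)=d_T(t,t_0)$, with $t_0$ isolated in (a). In (c), let $\theta$ be smooth with a nondegenerate minimum at $t_0$. This problem belongs to $\mathcal P^*(\mathcal G)$.

For all $g'$ near $g$ and all $u\in Z$, the function $t\mapsto g'_t(u)$ has a unique maximizer. In (a) and (b) the maximizer is $t_0$. In (c), all maximizers lie in a small coordinate ball about $t_0$, on which the function is strictly concave.

So at most one index is active at a point $u\in\operatorname{gph}S'$. Since $\nabla_yf'(u)\ne0$, exactly one index $t$ is active, and $\nabla_yg'_t(u)$ is a multiple of $\nabla_yf'(u)$. The $y$-component of (3) would make $\nabla_yF'(u)$ a multiple of $\nabla_yf'(u)$ as well. This is impossible for $(F',f')$ near $(F,f)$. □

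Thus, for $m\ge2$, partial calmness at all local solutions is generic in $\mathcal P^*(\mathcal H^\alpha)$ if and only if $T$ has no isolated point and $\alpha<1$. On a closed manifold, it is generic in $\mathcal P^*(\mathcal D^\beta)$ if and only if $\beta<1$. The same proof with $T=[0,1]$ and $\theta(t)=t$ shows that the interval cannot replace the closed manifold in (D), although it is covered by (H).

We end with an example of the splitting and of its cost.

**Example 6.5.** Let $m=2$, $F=y_2$, $f=y_1$ and $h=|y|^2-\frac14$. The follower's response is $\bar y=(-\frac12,0)$ for every $x$, and $V=-\frac12$. By the proof of Theorem 6.4, neither this problem nor any nearby problem with one constraint has a KKT point.

Here case (a) of (G3) applies. Add the nearby constraint $h-\varepsilon y_2\le0$, which leaves $S$ unchanged. A feasible point with $y_2<0$ now satisfies

$$\big(\tfrac12+y_1\big)\big(\tfrac12-y_1\big)\ge\varepsilon|y_2|,$$

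and hence $f-V\ge\varepsilon|y_2|$. Therefore $F+\rho(f-V)\ge0$ on the feasible set for $\rho=1/\varepsilon$, and the penalty is exact.

No smaller parameter works. On the boundary curve $y_2=-s$, $y_1=-(\frac14-s^2-\varepsilon s)^{1/2}$, we have

$$F+\rho(f-V)=(\rho\varepsilon-1)s+O(s^2).$$

## 7. Conclusion

For admissible bilevel programs with continuously differentiable data, we have determined when partial calmness is generic in two scales of constraint spaces. Under (H) or (D), the only generic obstruction to partial calmness and to the KKT conditions at a local solution is the vanishing of $\nabla_yf$. For $m\ge2$, isolated indices and the endpoint regularity classes give open sets of counterexamples.

Genericity here is topological, and we make no claim about random data. The penalty parameter in Theorem 6.3 is locally uniform, but Example 6.5 shows that exact parameters can be arbitrarily large. Our proofs also use (A2) and differentiability in $(x,y)$. They leave open what happens without (A2), and for the merely Lipschitz data allowed in [11].
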